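# Online Reinforcement Learning without Models or Excitation: Minimax Regret against a Set of Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-episodic control of an unknown nonlinear system with continuous states and inputs and Gaussian process noise. The decision-maker receives $m$ arbitrary candidate policies and one stabilizing fallback policy. There is no model class, and no excitation or mixing condition is imposed. The dynamics may be unstable, discontinuous in the state, and changed by an adversary at every step. The benchmark is the cost that a Bellman inequality certifies for the best candidate. For control-affine systems of fixed dimension we prove a policy regret of $\tilde O(\sqrt{N\ln m})$ over $N$ steps. For general input dependence we prove $\tilde O(N^{(d_u+2)/(d_u+4)}(\ln m)^{2/(d_u+4)})$, where $d_u$ is the input dimension. Both bounds extend to benchmarks that switch between candidates. Both are minimax optimal up to logarithmic factors (the second for $m\ge N$), even if each policy comes with a model and one of the models is exact.

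## 1 Introduction

In prediction with expert advice, Hedge competes with the best of $m$ experts at a price of $\sqrt{N\ln m}$, and no expert needs to describe the data correctly. In control, each policy visits its own states, so the data produced by one policy may say little about another. Methods that try policies one at a time therefore pay a power of $m$.

Muehlebach, He and Jordan (2025) obtain a dependence on $\ln m$ by attaching a model to each policy and running Hedge on prediction errors. They need one model to be correct, or at least closest to the truth at every state and input. They also need persistence of excitation: every wrong model must be detectable from every initial state under every candidate policy.

This article shows that the dependence on $\ln m$ survives without either assumption, and without the models. Once the system can be stabilized, it follows from two other ingredients of their setting, Gaussian noise and a dissipation inequality for the benchmark. The contributions are these.

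- For control-affine systems we prove regret $\tilde O(\sqrt{N\ln m})$. The drift and the input matrix are unknown measurable functions of the state, and they may vary adversarially in time.
- For general input dependence we determine the minimax exponent, $(d_u+2)/(d_u+4)$. The state dimension affects only constants and logarithms.
- Both results hold against a benchmark that switches policies, as is needed after a fault or a change of operating condition.
- Matching lower bounds hold for time-invariant systems drawn from a known list. In this setting, correct models do not improve the minimax rate.

**Model-based guarantees.** Regret bounds for nonlinear control usually place the dynamics in a known class and assume bounded information gain or eluder dimension (Kakade et al., 2020; Ren et al., 2022; Sukhija et al., 2024), or identifiability (Wang et al., 2025). Ren et al. observed that Gaussian noise factorizes the transition kernel. We need a finite factorization that is both nonnegative and stably invertible.

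**Competing with given policies.** For unknown dynamics, Azar et al. (2013) obtain $\tilde O(\sqrt{mN})$ in Markov decision processes. Li et al. (2023) obtain $\tilde O(m^{1/3}N^{2/3})$ plus a stabilization cost, against the realized cost under adversarial disturbances. Xu (2026) obtains $O(\sqrt{N\ln m})$ when the dynamics are known and linear. In general decision processes, agnostic policy learning has exponential lower bounds, even with strong simulator access (Sekhari et al., 2021; Jia et al., 2023; Krishnamurthy et al., 2025). To our knowledge, no published result gives $\sqrt{N\ln m}$ for the systems considered here, even when they are time-invariant.

**Adversarial transitions.** With finitely many observed states and resets, competing with a guaranteed value is the problem of Markov games with an unobserved opponent (Tian et al., 2021). Square-root regret is known there (Appel and Kosoy, 2025; Liu et al., 2026). Our problem has continuous states and inputs and no resets, and the finite states that appear in our analysis are hidden.

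**Borrowed tools.** The inner learner combines EXP4 (Auer et al., 2002), time-selection functions (Blum and Mansour, 2007), linear and smoothed bandit estimators (Dani et al., 2007; Krishnamurthy et al., 2020), and a truncation in the style of Catoni (2012). The outer search queries a tropical median (Comăneci and Joswig, 2024), much as Chen et al. (2024) query balanced points to find fixed points of contractions. Testing for changes at several scales follows Wei and Luo (2021).

Sec. 2 states the problem and the results. Sec. 3 gives the algorithm and the main argument, and Sec. 4 concludes. The remaining proofs are in the appendix.

## 2 Problem formulation and summary

Consider the system
$$x_{k+1}=f_k(x_k,u_k)+n_k,\qquad x_1=0,$$
with $x_k\in\mathbb R^{d_x}$, $u_k\in\mathbb R^{d_u}$, and noise $n_k\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, independent of the past. The measurable map $f_k$ may depend on the whole history up to $x_k$. It may not depend on $n_k$ or on the randomization used to draw $u_k$.

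The decision-maker knows the horizon $N\ge3$, the stage cost $l\ge0$, and measurable policies $\mu^0,\mu^1,\dots,\mu^m$ with $m\ge2$. It also knows $\sigma$ and the constants $L\ge1$ and $J\le N$ below.

**Assumption 1 (growth).** For all $k,i,x,u$, we have $|f_k(x,u)|\le L(1+|x|+|u|)$, $|\mu^i(x)|\le L(1+|x|)$, and
$$|x|^2/L-L\le l(x,u)\le L(1+|x|^2+|u|^2).$$

**Assumption 2 (fallback).** If $\mu^0$ is applied at times $k,\dots,k+j-1$, then
$$|x_{k+j}|\le Le^{-j/L}|x_k|+L\Big(1+\max_{k\le k'<k+j}|n_{k'}|\Big).\tag{1}$$

**Assumption 3 (Bellman-type inequality).** The times $1,\dots,N$ are partitioned into at most $J$ intervals, called *segments*. Each segment has a *certificate* $(i,V,\gamma)$ such that, for all $k$ in the segment and all $x$,
$$\mathrm E\,[\,l(x,u)+V(f_k(x,u)+n)\,]\le V(x)+\gamma,\qquad u=\mu^i(x).\tag{2}$$
Here $1\le i\le m$, $0\le\gamma\le L$, $V\ge0$, $V(0)\le L$, and
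$$|V(x)-V(x')|\le L(1+|x|+|x'|)(1+|x-x'|).\tag{3}$$
The segments and certificates are deterministic and unknown to the decision-maker.

Condition (3) holds for any $V$ with a Lipschitz gradient, and it also permits jumps. The other $m-1$ policies may be destabilizing. Let $\gamma_k$ be the value of $\gamma$ on the segment that contains $k$. The policy regret is
$$\mathrm{Reg}_N=\sum_{k=1}^N\big(l(x_k,u_k)-\gamma_k\big).$$

We distinguish two settings.

- **(C1)** The dynamics are control-affine: $f_k(x,u)=a_k(x)+B_k(x)u$.
- **(C2)** Each $f_k$ is $L$-Lipschitz in $u$. For every $s\in[0,1]$, inequality (2) also holds for $u\sim\mathcal N(\mu^i(x),s^2I)$, with $\gamma+Ls^2$ in place of $\gamma$.

The inequality in (C2) is Ass. 1 of Muehlebach et al.

Throughout, $C$ and $O(\cdot)$ hide constants that depend only on $L,\sigma,d_x,d_u$. The notation $\tilde O(\cdot)$ also hides a factor $(\ln N)^{c(d_x+d_u)}$, where $c$ is an absolute constant.

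**Theorem 2.1 (C1).** *Under Ass. 1–3, the algorithm of Sec. 3 achieves*
$$\mathrm{Reg}_N\le\tilde O\big(\sqrt{JN\ln m}\big)$$
*with probability at least $1-N^{-2}$, and in expectation.*

**Theorem 2.2 (C2).** *Under Ass. 1–3, the algorithm of Sec. 3 achieves*
$$\mathrm{Reg}_N\le\tilde O\Big(N^{\frac{d_u+2}{d_u+4}}(J\ln m)^{\frac2{d_u+4}}\Big)$$
*with probability at least $1-N^{-2}$, and in expectation.*

**Theorem 2.3 (lower bounds).** *Let $\sigma=J=1$. In each case below there are $m$ time-invariant models such that Ass. 1–3 hold for the $i$th model with the $i$th policy. Every algorithm, even one that knows the list, has at least the following expected regret on one of the models, for some $c>0$.*

1. *$c\sqrt{N\ln m}-C$ in (C1), with $d_x=2$, $d_u=1$ and $2\le m\le2^N$. Here $c,C,L$ are absolute constants.*
2. *$cN^{\frac{d_u+2}{d_u+4}}(\ln m/\ln N)^{\frac2{d_u+4}}-C$ in (C2), with $d_x=2$, $N\le m\le2^N$ and $N\ge C$. Here $c,C,L$ depend only on $d_u$.*
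3. *$c\sqrt{mN}-2L$ in (C1), with $d_u=d_x-1\ge2$ and $m=2^{d_u}\le N$. Here $c$ is absolute and $L$ is of order $d_x\ln d_x$.*

The third bound shows that the hidden factor in Thm. 2.1 cannot be polynomial in $d_x$, $d_u$, $L$ and $\ln N$. Two special cases illustrate the upper bounds.

**The best of $m$ arbitrary policies.** Let $f(x,u)=a(x)+B(x)u$, where $a$, $B$ and the policies are bounded and measurable. Let $l$ satisfy Ass. 1 and have a Lipschitz gradient. Then $\mu^0=0$ is a fallback. All closed loops satisfy a common Doeblin condition, so each Poisson equation has a solution of the form $l(x,\mu^i(x))$ plus a uniformly bounded function. Every policy therefore has a certificate whose $\gamma$ is its exact steady-state cost. Thm. 2.1 bounds the regret against the best of them.

**The three settings of Muehlebach et al.** Take control-affine dynamics satisfying Ass. 1–2. Keep their Bellman and smoothness assumptions, and drop persistence of excitation.

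- For $m$ models, Thm. 2.1 gives $\tilde O(\sqrt{N\ln m})$.
- For a class with packing number $m(\epsilon)$, their Ass. 5 certifies the level $\gamma+O(\epsilon^2)$ for a policy from a maximal $\epsilon$-packing. The regret is $O(N\epsilon^2)+\tilde O(\sqrt{N\ln m(\epsilon)})$, which is at most $\tilde O(N\epsilon^2+\ln m(\epsilon)/\epsilon^2)$.
- For $p$ parameters, their Ass. 7 with $\epsilon=N^{-1/2}$ gives $\tilde O(\sqrt{Np})$.

The last two are their rates, up to the hidden factors. Their bound for $m$ models is logarithmic in $N$. By Thm. 2.3, no such bound holds uniformly under our assumptions.

## 3 Summary of the analysis

If $V$ were known, we could run a bandit algorithm on the one-step loss $l(x_k,u_k)+V(x_{k+1})-V(x_k)$. Suppose that we use a guess $h$ instead. At a state where $h-V$ is largest, (2) still holds with $h$ in place of $V$. A state at which the loss is too high therefore rules out every $V$ for which that state maximizes $h-V$. We choose $h$ so that every state would rule out many candidates.

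Gaussian noise lets us carry this out with only $\tilde O(1)$ hidden states. We rescale so that $\sigma=1$ and write $d=d_x$.

### 3.1 Bounded state space

The radii $r_0,r,R$ and the number $K_0$ are fixed in Prop. 3.1. Let $X=[-R,R)^d$ and $\mathcal X=X\cup\{*\}$. Write $[x]=x$ if $x\in X$ and $[x]=*$ otherwise.

We apply $\mu^0$ at time 1 and divide the remaining time into *rounds*. If round $t$ starts at time $k$, its state is $\bar x_t=[x_k]$, and it belongs to the segment containing $k$.

- If $\bar x_t\in X$, the round lasts one step and costs $\ell_t=l(x_k,u_k)$. The decision-maker picks an index $i$ and draws $u_k$ from $\pi_i$, the law of $\mu^i(x_k)+s\xi$. Here $\xi$ is standard normal conditioned on $|\xi|\le r_0$. We take $s=0$ in (C1) and $s\in(0,1]$ in (C2).
- If $\bar x_t=*$, the fallback is applied until $|x|\le r$, and then for one more step. The round is charged $\ell_t=K_0$. All $\pi_i$ denote this same action.

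For the analysis we set $f_k=0$ for $k>N$, so that the last round ends. Let $\mathrm E_{t,i}$ denote expectation given the past, including $x_k$ and $f_k$, when $\pi_i$ is used in round $t$.

**Proposition 3.1.** *There are radii $r_0\le r\le R\le R'=O(\sqrt{\ln N})$ and numbers $1\le K_0\le K=O(\ln N)$, known to the decision-maker, with the following properties.*

1. *Each $\bar x_t$ equals $[y+n]$, where $|y|\le R'$ and $n$ is fresh standard normal noise. Also $0\le\ell_t\le K$.*
2. *With probability at least $1-N^{-9}$, we have $\sum_{k\le N}l(x_k,u_k)\le K+\sum_t\ell_t$. For all $k\le N$ we always have $|x_k|\le C(R+\max_{j\le N}|n_j|)$.*
3. *Each certificate $(i,V,\gamma)$ yields a function $\bar V:\mathcal X\to[0,K]$ such that, in every round of its segment,*
$$\mathrm E_{t,i}[\ell_t+\bar V(\bar x_{t+1})]\le\bar V(\bar x_t)+\bar\gamma,\qquad\bar\gamma=\gamma+Ls^2+C/N\le K.\tag{4}$$

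The proof is in App. A.

### 3.2 Finitely many hidden states

Densities on $\mathcal X$ refer to Lebesgue measure plus a unit mass at $*$. We write $\nu(g)=\int g\,d\nu$.

**Proposition 3.2.** *There are $S=\tilde O(1)$ probability densities $\psi_z$ and functions $\chi_z$ on $\mathcal X$ such that $\psi_z(\chi_{z'})=\mathbf 1\{z=z'\}$ and, pointwise,*
$$\sum_z\psi_z>0,\qquad\sum_z\chi_z=1,\qquad\sum_z|\chi_z|=\tilde O(1).$$
*For $|y|\le R'$, the law $\nu$ of $[y+n]$ satisfies*
$$\nu(\chi_z)\ge0\ \text{ for all }z,\qquad\Big\|\nu-\sum_z\nu(\chi_z)\psi_z\Big\|_1\le\frac1N.\tag{5}$$

The proof is in App. B. The system thus behaves as if it first chose a hidden state $z$ and then emitted $\bar x\sim\psi_z$. The functions $\chi_z$ estimate how often each hidden state occurs.

They also turn a vector $h\in[0,K]^S$ into a function $h(x)=\sum_zh_z\chi_z(x)$ with $\psi_z(h)=h_z$. The associated one-step loss is
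$$c_t=\ell_t+h(\bar x_{t+1})-h(\bar x_t).$$
The number $B=4K\sup_x\sum_z|\chi_z(x)|=\tilde O(1)$ bounds $|h|$, $|\chi_z|$ and $|c_t|$.

### 3.3 Search for the storage function

For a fixed $h$, the following lemma competes with all policies under many weightings of the states at once.

**Lemma 3.3.** *There is $A\ge1$, with $A=\tilde O(1)$ in (C1) and $A=\tilde O(s^{-d_u})$ in (C2), such that the following holds. Fix $h\in[0,K]^S$, $T\le N$, $\delta\in(0,1/3)$, and a finite set $\mathcal W$ of functions $\mathcal X\to[0,1]$ that contains the constant $1$. There is a rule for picking indices such that, with probability at least $1-3\delta$,*
$$\sum_{t\in I}w(\bar x_t)\,(c_t-\mathrm E_{t,i}[c_t])\le10B\sqrt{AT\ln(m|\mathcal W|/\delta)}.$$
*This holds for all $i$, all $w\in\mathcal W$, and all initial portions $I$, with $|I|\le T$, of the rounds on which the rule is used.*

The proof is in App. C. We take $\delta=N^{-10}$, and let $\mathcal W$ consist of the constant $1$ and the functions
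$$w_z^\omega=\frac{\omega_z\psi_z}{\sum_{z'}\omega_{z'}\psi_{z'}},\qquad\omega\in\{1,\dots,\lceil BN\rceil\}^S.$$
Thus $w_z^\omega$ is the posterior probability of $z$ when the hidden states have frequencies $\omega$. Note that $\sum_zw_z^\omega=1$ and $\ln|\mathcal W|=\tilde O(1)$.

The next lemma selects $h$.

**Lemma 3.4.** *For every finite nonempty $\mathcal V\subset[0,K]^S$ there is $h\in[0,K]^S$ such that each set*
$$\mathcal V_z=\{v\in\mathcal V:\ h_z-v_z=\max_{z'}(h_{z'}-v_{z'})\}$$
*has at least $|\mathcal V|/S$ elements.*

*Proof.* Consider the convex function
$$h\mapsto\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\max_z(h_z-v_z)-\frac1S\sum_zh_z.$$
It is unchanged when a constant is added to $h$, and it is at least $\max_zh_z-\frac1S\sum_zh_z-K$. It therefore has a minimizer with $\min_zh_z=0$. The right derivative in coordinate $z$ at this point is $|\mathcal V_z|/|\mathcal V|-1/S$, which must be nonnegative. In particular every $\mathcal V_z$ is nonempty, so $h_{z'}-h_z\le K$ for all $z,z'$. ∎

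Put $\alpha=\sqrt{A(1+\ln m)}$. The factor $\beta_0=\tilde O(1)$, with $\beta_0\ge1$, is fixed in (8) below.

> **Algorithm 1: Run$(\lambda,T)$.** Start with $\mathcal V=([0,K]\cap N^{-1}\mathbb Z)^S$. Play at most $T$ rounds, divided into *phases*.
>
> 1. Choose $h$ by Lemma 3.4 and start a fresh copy of the rule of Lemma 3.3.
> 2. At each round, let $I$ be the set of earlier rounds of the phase. If $\sum_{t\in I}(c_t-\lambda)>2S\alpha\beta_0\sqrt T$, the current round is the last of the phase.
> 3. In that case set $\omega_z=\max\{1,\lceil\sum_{t\in I}\chi_z(\bar x_t)\rceil\}$ for all $z$. Pick $z$ maximizing $\sum_{t\in I}w_z^\omega(\bar x_t)(c_t-\lambda)$, and delete $\mathcal V_z$ from $\mathcal V$.
> 4. If $\mathcal V$ is empty, the run ends and is called *refuted*. Otherwise start a new phase.

A run may be interrupted and resumed later. We require that the phase which plays round $t$, and its vector $h$, be determined before $\bar x_t$ is drawn. The one-round delay in step 2 ensures this for Alg. 1 and for Alg. 2 below.

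**Proposition 3.5.** *There is $\beta=\tilde O(1)$, with $\beta\ge 2K$, such that the following holds for runs with $|\lambda|\le2K$ and $T\le N$.*

1. *At any time, the sum of $\ell_t-\lambda$ over the rounds of a run is at most $\alpha\beta\sqrt T$, plus $2B$ for each interruption.*
2. *With probability at least $1-N^{-4}$, every run that lies in one segment and is refuted after $\tau$ of its own rounds satisfies*
$$\bar\gamma\ge\lambda+\alpha\sqrt T/\tau.\tag{6}$$

*Proof.* Each completed phase deletes at least a fraction $1/S$ of $\mathcal V$, so there are at most $1+S^2\ln(KN+1)$ phases. Over one phase, $\sum(c_t-\lambda)$ exceeds the threshold by at most $4B$. On consecutive rounds of a phase the terms in $h$ telescope, so $\sum\ell_t$ and $\sum c_t$ differ by at most $2B$. This proves the first claim with
$$\beta=(1+S^2\ln(KN+1))(2S\beta_0+6B).$$

For the second claim, fix a phase and a certificate. Define
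$$v_z=\psi_z(\bar V),\qquad G(x)=\max_z(h_z-v_z)+\bar V(x)-h(x),$$
so that $|G|\le B$. By Prop. 3.2, the numbers $\nu(\chi_z)$ form a probability vector for any law $\nu$ of $[y+n]$ with $|y|\le R'$. Hence
$$\nu(h-\bar V)\le\sum_z\nu(\chi_z)(h_z-v_z)+K/N\le\max_z(h_z-v_z)+K/N.$$
The law of $\bar x_{t+1}$ under $\mathrm E_{t,i}$ is a mixture of such laws. Adding (4) gives, in every round of the segment,
$$\mathrm E_{t,i}[c_t]\le\bar\gamma+G(\bar x_t)+K/N.\tag{7}$$

Let $\nu_t$ be the law of $\bar x_t$ given everything that precedes the noise which produces it. Apply the maximal Azuma–Hoeffding inequality to $g=\chi_z$ and to $g=wG$, for all $z$, all $w\in\mathcal W$ and all certificates. With probability at least $1-\delta$,
$$\Big|\sum_{t\in I}\big(g(\bar x_t)-\nu_t(g)\big)\Big|=\tilde O(\sqrt T)$$
for all these $g$ and all initial portions $I$ of the phase. There are at most $N$ phases in total. So this event and the event of Lemma 3.3 hold for all phases with probability at least $1-4N\delta\ge1-N^{-4}$.

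On these events, if $I$ lies in the segment, then (7) gives
$$\sum_{t\in I}w(\bar x_t)(c_t-\bar\gamma)\le\sum_{t\in I}\nu_t(wG)+\tilde O(\alpha\sqrt T)\qquad\text{for all }w\in\mathcal W.$$
Each count $\omega_z$ in step 3 is within $\tilde O(\sqrt T)$ of $\sum_{t\in I}\nu_t(\chi_z)$. By (5), the measure $\sum_{t\in I}\nu_t$ is therefore within $\tilde O(\sqrt T)$ of $\sum_{z'}\omega_{z'}\psi_{z'}$ in $L^1$. Multiplying the latter density by $w_z^\omega$ gives exactly $\omega_z\psi_z$. Thus, for every $z$,
$$\sum_{t\in I}w_z^\omega(\bar x_t)(c_t-\bar\gamma)\le\omega_z\psi_z(G)+\tilde O(\alpha\sqrt T).$$

Let $v^\circ$ be $v$ rounded down to the grid. If $v^\circ\in\mathcal V_z$, then
$$\psi_z(G)=\max_{z'}(h_{z'}-v_{z'})-(h_z-v_z)\le1/N.$$
Since $\omega_z\le\lceil BN\rceil$, it follows that
$$\sum_{t\in I}w_z^\omega(\bar x_t)(c_t-\bar\gamma)\le\alpha\beta_0\sqrt T\tag{8}$$
for a known $\beta_0=\tilde O(1)$. The threshold in step 2 was not used to derive (8), so the definition of $\beta_0$ is not circular.

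A refuted run deletes $v^\circ$ in some phase. Since $\sum_zw_z^\omega=1$, the index $z$ picked in that phase satisfies
$$\sum_{t\in I}w_z^\omega(\bar x_t)(c_t-\lambda)>2\alpha\beta_0\sqrt T.$$
Subtracting (8) and using $0\le\sum_{t\in I}w_z^\omega(\bar x_t)\le\tau$ gives (6). ∎

### 3.4 Search for the performance level

Inequality (6) lets the level $\lambda$ approach $\bar\gamma$ from below. After a change of segment, however, $\lambda$ may be too high. Short test runs at lower levels detect this.

Divide the rounds into blocks of $H=\lceil N/J\rceil$ rounds, and put
$$W=\alpha\sqrt H,\qquad P=\beta W(2+\beta\ln(KN)),\qquad\Delta_j=K2^{-j},\qquad T_j=\lceil(\alpha\beta/\Delta_j)^2\rceil.$$
There is one test for each $j\ge0$ with $T_j\le H$.

> **Algorithm 2: Reinforcement learning (one block).**
>
> 1. *Start or restart.* Set $\lambda=0$ and the credit to $0$. Abandon all runs and deactivate all tests.
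> 2. Activate test $j$ before each round whose index in the block is a multiple of $\lceil W/\Delta_j\rceil$.
> 3. If some test is active, the one with the smallest $j$ plays the round, and $\Delta_j$ is added to the credit. Test $j$ executes Run$(\lambda-2\Delta_j,T_j)$ repeatedly, and is deactivated when one of these runs is refuted.
> 4. Otherwise the *main run*, Run$(\lambda,H)$, plays the round. If it is refuted after $\tau$ of its own rounds, set $\lambda\leftarrow\min\{K,\lambda+W/\tau\}$ and begin a new main run.
> 5. Restart whenever the credit reaches $P$.

**Proposition 3.6.** *On the event of Prop. 3.5, a block that meets $J'$ segments satisfies $\sum_t(\ell_t-\bar\gamma_t)\le\tilde O(J'W)$, where $\bar\gamma_t$ is the value of $\bar\gamma$ in round $t$.*

The proof is in App. D.

*Proof of Thms. 2.1 and 2.2.* There are at most $J$ blocks, and the numbers $J'$ sum to at most $2J$. Rounds start at distinct times and $\gamma_k\ge0$, so $\sum_t\bar\gamma_t\le\sum_k\gamma_k+LNs^2+C$. Props. 3.1 and 3.6 give, with probability at least $1-N^{-2}$,
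$$\mathrm{Reg}_N\le LNs^2+\tilde O\big(\sqrt{AJN\ln m}\big).$$
In (C1) we have $s=0$, which proves the high-probability bound of Thm. 2.1.

In (C2) take $s=\min\{1,(J\ln m/N)^{1/(d_u+4)}\}$. This gives the bound of Thm. 2.2 when $J\ln m\le N$. Otherwise the bound follows from $\ell_t\le K$.

Finally, by Prop. 3.1 the total cost has $L^2$ norm $O(N\ln N)$. By the Cauchy–Schwarz inequality, the exceptional event adds $O(\ln N)$ to the expectation. ∎

## 4 Conclusion

For systems with Gaussian process noise and a stabilizing fallback, a dissipation inequality for one of $m$ policies is enough to compete with it at the minimax rate, with a logarithmic dependence on $m$. Neither identification nor time invariance is needed.

The result has four limits. It uses a fallback policy, which Muehlebach et al. do not need. The noise must act on every state coordinate. Under adversarial dynamics the benchmark is the certified cost, which can exceed the cost the policy would actually have incurred. Finally, the number of weights stored is linear in $m$ but quasi-polynomial in $N$, so the theorems concern sample complexity only. An efficient algorithm and an extension to degenerate noise are left open.

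## A Details of Sec. 3.1

*Proof of Prop. 3.1.* Choose $r_0=C\sqrt{\ln N}$ so that a standard normal vector in dimension $d_x$ or $d_u$ has norm above $r_0$ with probability at most $N^{-10}$. Put $r=2L(1+r_0)$.

**An invariant set.** For any certificate, (2), (3) and Ass. 1 give
$$|x|^2/L-2L\le V(x)\le C(1+|x|^2).$$
Let $k$ be in its segment and put $y=f_k(x,\mu^i(x))$, so that $|y|\le C(1+|x|)$. For any vector $\zeta$,
$$\begin{aligned}V(y+\zeta)&\le\mathrm E\,V(y+n)+C(1+|x|+|\zeta|)(1+|\zeta|)\\&\le V(x)-|x|^2/(2L)+C(1+|\zeta|^2)\\&\le(1-1/C)V(x)+C(1+|\zeta|^2).\end{aligned}$$
The first line uses (3). The second uses (2), the lower bound on $l$, and Young's inequality.

We can therefore choose $b=Cr^2$, the same for all certificates, with two properties.

- (a) If $V(x)\le b$ and $|\zeta|\le(L+1)r_0$, then $V(y+\zeta)\le b$.
- (b) If $|x|\le r$ and $|n|\le r_0$, then $V(f_j(x,\mu^0(x))+n)\le b$ at every time $j$.

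Property (b) uses only the growth bounds. Choose $R=Cr$ so that $\{V\le b\}\subset X$.

**Claims 1 and 2.** The last step of any round starts from a state of norm $O(R)$ and uses an input of norm $O(R)$. The same holds at time 1. This gives $R'=O(R)$.

A fallback round thus starts at norm at most $R'+\max_j|n_j|$, and (1) gives the bound on $|x_k|$.

With probability at least $1-N^{-9}$, we have $|n_j|\le r_0$ for all $j\le N$. On this event, (1) shows that a fallback round takes $O(1)$ steps up to time $N$, because $R'/r=O(1)$. Its true cost is at most $K_0:=CR^2$. Claims 1 and 2 follow for a sufficiently large $K=O(\ln N)$.

**Claim 3.** Put $K_1=K_0+b$ and
$$U(x)=V(x)+K_1\mathbf 1\{V(x)>b\}.$$
Define $\bar V=U$ on $X$ and $\bar V(*)=K_1$. Then $\bar V([x])\le U(x)$ for all $x$, and $\bar V=O(\ln N)$.

Consider a round that starts at $x\in X$ and uses $\pi_i$. Since $l+V\ge0$, conditioning on $|\xi|\le r_0$ increases the expectation in (2) by a factor of at most $(1-N^{-10})^{-1}$. The next state is $x'=y+\zeta$ with $|\zeta|\le Lr_0+|n|$. By (a),
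$$\Pr(V(x')>b)\le\mathbf 1\{V(x)>b\}+N^{-10}.$$
These two facts give (4).

In a round that starts at $*$, (b) gives
$$\mathrm E_{t,i}[\ell_t+\bar V(\bar x_{t+1})]\le K_0+b+KN^{-10}=\bar V(*)+KN^{-10}.$$
This gives (4) as well. ∎

## B Details of Sec. 3.2

*Proof of Prop. 3.2.* Let $D=\lceil C\ln N\rceil$. We begin in dimension one. Divide $[-R,R)$ into the smallest number of equal intervals of length $\rho\le1/(4R'(D+1)^2)$.

**Construction on one interval.** Use the inner product $\langle g,g'\rangle=\rho^{-1}\int gg'$. The orthonormal Legendre polynomials $e_0=1,e_1,\dots,e_D$ satisfy $|e_j|\le\sqrt{2j+1}$.

Let $p_0,\dots,p_D$ be the vertices of a centered regular simplex in the span of $e_1,\dots,e_D$. Thus
$$\langle p_a,p_a\rangle=1,\qquad\langle p_a,p_{a'}\rangle=-1/D\quad(a\ne a'),\qquad\sum_ap_a=0.$$
The Cauchy–Schwarz inequality gives $|p_a|\le D+1$. Define
$$\psi_a=\frac1\rho\Big(1+\frac{p_a}{D+1}\Big),\qquad\chi_a=\frac1{D+1}+Dp_a$$
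on the interval, and zero elsewhere. Each $\psi_a$ is a probability density, and
$$\psi_a(\chi_{a'})=\frac{1+D\langle p_a,p_{a'}\rangle}{D+1}=\mathbf 1\{a=a'\}.$$
On the interval we also have $\sum_a\psi_a>0$, $\sum_a\chi_a=1$ and $\sum_a|\chi_a|\le(D+1)^3$.

**Nonnegativity.** Let $g$ be the density of $\mathcal N(y,1)$ with $|y|\le R'$, and put $\bar g=\langle g,1\rangle$. Since $|(\ln g)'|\le2R'$ on $[-R,R)$, the oscillation of $g$ on the interval is at most
$$(e^{2R'\rho}-1)\bar g\le\bar g/(D+1)^2.$$
This also bounds $|\langle g,p_a\rangle|=|\langle g-\bar g,p_a\rangle|$. Hence
$$\int g\chi_a=\rho\Big(\frac{\bar g}{D+1}+D\langle g,p_a\rangle\Big)\ge0.$$

**Approximation.** The families $(\psi_a)$ and $(\chi_a)$ are dual bases of the polynomials of degree at most $D$. So $\sum_a(\int g\chi_a)\psi_a$ is the orthogonal projection of $g$ onto these polynomials.

We have $|g|\le1$ on the complex strip $|\mathrm{Im}\,x|\le1$, so Cauchy's estimate gives $|g^{(j)}|\le j!$ on the real line. A Taylor polynomial therefore approximates $g$ on the interval within $\rho^{D+1}$. The projection has no larger $L^2$ error, so its $L^1$ error on the interval is at most $\rho^{D+2}$. The total $L^1$ error on $[-R,R)$ is at most $2R\rho^{D+1}$.

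**Dimension $d$.** Take tensor products of these functions. Add one more index, with $\psi$ the unit mass at $*$ and $\chi$ the indicator of $*$.

The Gaussian density is a product, so its coefficients are products of nonnegative numbers. Each one-dimensional factor and its approximation are nonnegative and have mass at most one. The $L^1$ error is therefore at most $2dR\rho^{D+1}\le1/N$. Finally,
$$S=1+(2R(D+1)/\rho)^d=O((\ln N)^{4d}).\qquad∎$$

## C Details of Sec. 3.3

*Proof of Lemma 3.3.* Divide $c_t$ by $B$, so that $|c_t|\le1$. Put $\Lambda=\ln(m|\mathcal W|/\delta)\ge1$. If $\Lambda\ge AT$, the trivial bound $2T$ suffices. Otherwise put $\eta=\frac12\sqrt{\Lambda/(AT)}$, which lies between $1/(2\sqrt{AN})$ and $1/2$.

Keep a weight $q_e$, initially $1$, for each pair $e=(i,w)$. In round $t$ pick $i$ with probability
$$p_i\propto\sum_wq_{(i,w)}w(\bar x_t).$$
These probabilities are positive because $1\in\mathcal W$. The input $u$ has law $\pi=\sum_ip_i\pi_i$.

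All expectations below are conditional on the past, including $x_k$ and $f_k$. Put
$$Q(u)=\mathrm E[c_t\mid u],\qquad r_e=w(\bar x_t)\big(\pi(Q)-\pi_i(Q)\big).$$
Then $\pi_i(Q)=\mathrm E_{t,i}[c_t]$, $|r_e|\le2$, and $\sum_eq_er_e=0$.

**Estimators.** We construct known functions $\kappa_i$ with
$$\sum_ip_i\,\pi(\kappa_i^2)\le A,\qquad|\pi(\kappa_iQ)-\pi_i(Q)|\le\tfrac\eta2\,\pi(\kappa_i^2).\tag{9}$$
If $\bar x_t=*$, take $\kappa_i=1$.

In (C2), take $\kappa_i=d\pi_i/d\pi$. There is no bias. The densities $\pi_i$ are at most $Cs^{-d_u}$ and are supported in a common ball of radius $O(R)$. Hence
$$\sum_ip_i\pi(\kappa_i^2)\le\int\max_i\pi_i(u)\,du\le(CR/s)^{d_u}=:A.$$

In (C1), we have
$$BQ(u)=l(x_k,u)-h(x_k)+\Psi(f_k(x_k,u)),\qquad\Psi(y)=\mathrm E\,h([y+n]).$$
The function $\Psi$ is entire and satisfies $|\Psi(y)|\le Be^{|\mathrm{Im}\,y|^2/2}$. For real $y$ with $|y|\le R'$, apply Cauchy's estimate to $\zeta\mapsto\Psi(\zeta y)$ on the circle $|\zeta|=2$. It shows that the Taylor polynomial of $\Psi$ of degree $D'$ has error at most $Be^{2R'^2}2^{-D'}$.

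Since $f_k$ is affine in $u$, the function $Q$ is within $e^{2R'^2}2^{-D'}$, on the support of $\pi$, of an element of the known space
$$\mathcal P=\mathrm{span}\{l(x_k,\cdot),\ \text{polynomials in }u\text{ of degree}\le D'\}.$$
Put $A=1+(D'+1)^{d_u}\ge\dim\mathcal P$. A suitable $D'=O(\ln N)$ makes the error at most $1/(8\sqrt{AN})\le\eta/4$.

Let $(\varphi_j)$ be an orthonormal basis of the image of $\mathcal P$ in $L^2(\pi)$, and set
$$\kappa_i(u)=\sum_j\varphi_j(\mu^i(x_k))\varphi_j(u).$$
Then $\pi(\kappa_i\varphi)=\pi_i(\varphi)$ for all $\varphi\in\mathcal P$, and $\sum_ip_i\pi(\kappa_i^2)\le A$. Since $\pi(\kappa_i)=1$, we have $1\le\pi(|\kappa_i|)\le\pi(\kappa_i^2)$. The bias is at most $\frac\eta4(1+\pi(|\kappa_i|))$, which proves (9).

**Update.** Put
$$\hat r_e=w(\bar x_t)(1-\kappa_i(u))c_t,\qquad b_e=\eta^2w(\bar x_t)\pi(\kappa_i^2).$$
By (9) and $\pi(\kappa_i)=1$,
$$\eta^2\mathrm E\hat r_e^2\le b_e,\qquad\eta|\mathrm E\hat r_e-r_e|\le b_e/2,\qquad\sum_eq_eb_e\le\eta^2A\sum_eq_e.$$
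Let $g(y)=y+\sqrt{1+y^2}$. It satisfies $1/g(y)=g(-y)$ and $0<g(y)\le1+y+y^2/2$. Multiply $q_e$ by
$$g_e=\begin{cases}g(\eta\hat r_e)\,e^{b_e}&\text{if }b_e\le1,\\ e^{2\eta}&\text{if }b_e>1.\end{cases}$$
We claim that
$$\mathrm E[1/g_e]\le e^{-\eta r_e},\qquad\mathrm E[g_e]\le1+\eta r_e+7b_e.$$
If $b_e\le1$, both follow from $\mathrm E\,g(\pm\eta\hat r_e)\le1\pm\eta r_e+b_e$, together with $e^{b_e}\le1+2b_e$ and $|\eta r_e|\le1$. If $b_e>1$, both follow from $|r_e|\le2$ and $\eta\le1/2$.

**Conclusion.** As $I$ grows, the processes
$$e^{-7\eta^2A|I|}\sum_eq_e\qquad\text{and}\qquad\frac1{q_e}\exp\Big(\eta\sum_{t\in I}r_e\Big)$$
are therefore nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-2\delta$ all of them stay below $e^\Lambda$. Hence
$$\sum_{t\in I}r_e\le7\eta AT+2\Lambda/\eta\le8\sqrt{AT\Lambda}\qquad\text{for all }e\text{ and }I.$$
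By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_{t\in I}w(\bar x_t)(c_t-\pi(Q))\le\sqrt{2T\Lambda}\qquad\text{for all }w\text{ and }I.$$
Adding the two bounds proves the lemma. ∎

## D Details of Sec. 3.4

*Proof of Prop. 3.6.* Let $\lambda_t\in[0,K]$ be the value of $\lambda$ in round $t$, and let $g_t$ be the credit earned in that round. The value of $\lambda$ does not change while a test remains active.

**Cost of the tests.** We apply Prop. 3.5(1) and count interruptions separately. A run of test $j$ that lasts all $T_j$ rounds has $\sum(\ell_t-\lambda_t+g_t)\le0$, because $\alpha\beta\sqrt{T_j}\le\Delta_jT_j$. For a shorter run this sum is at most $\alpha\beta\sqrt{T_j}\le2\alpha^2\beta^2/\Delta_j$.

Test $j$ is activated at most $H\Delta_j/W$ times. Each activation causes at most one shorter run and at most one interruption. The shorter runs thus cost at most $2\beta^2W$ for each of the $O(\ln N)$ tests. The interruptions cost at most $4BKH/W\le4BKW$ in total.

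Each main run contributes at most $\beta W$ to $\sum(\ell_t-\lambda_t)$. If there are $n_{\rm main}$ main runs, then
$$\sum_t(\ell_t-\bar\gamma_t)\le\Big[\beta Wn_{\rm main}-\sum_t(\bar\gamma_t-\lambda_t)_+-\sum_tg_t\Big]+\sum_t(\lambda_t-\bar\gamma_t)_++\tilde O(W).\tag{10}$$

**The bracket.** Cut the block into *pieces* at the segment boundaries and at the $n_{\rm re}$ restarts. There are at most $J'+n_{\rm re}$ pieces. Call a main run *interior* if it lies in one piece and is refuted. Every other main run is in progress at the end of some piece, so there is at most one such run per piece.

Consider an interior run of length $\tau$ with gap $\Gamma=\bar\gamma-\lambda$. By (6),
$$N^{-1/2}\le W/\tau\le\Gamma\le K.$$
If $\Gamma\tau\ge\beta W$, its own rounds contribute at least $\beta W$ to $\sum_t(\bar\gamma_t-\lambda_t)_+$, which cancels its cost.

Otherwise $\lambda$ increases by $W/\tau>\Gamma/\beta$, so the gap shrinks by a factor $1-1/\beta$. The gap never grows within a piece. So this second case occurs at most $1+\beta\ln(KN)$ times per piece.

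The uncancelled main runs therefore cost at most $P$ per piece. Since $\sum_tg_t\ge Pn_{\rm re}$, the bracket in (10) is at most $PJ'$.

**Rounds with a level that is too high.** Fix a segment. A restart sets $\lambda=0$. By (6), the refutation of a main run that lies in the segment leaves $\lambda\le\bar\gamma$. At most one main run began before the segment and continues into it. So the rounds of the segment with $\lambda_t>\bar\gamma$ form at most two intervals, on each of which $\lambda$ is constant and no restart intervenes.

Consider one such interval and put $\Gamma=\lambda-\bar\gamma\in(0,K]$. Let $j\ge1$ satisfy $2\Delta_j\le\Gamma<4\Delta_j$.

If $T_j>H$, then $\Delta_j<\alpha\beta/\sqrt H$, and the interval contributes at most $\Gamma H\le4\beta W$.

Otherwise test $j$ exists, and its level $\lambda-2\Delta_j$ is at least $\bar\gamma$. By (6), a run of this test can be refuted during the interval only if it began before the segment. This happens at most once. So test $j$ is inactive in at most $2\lceil W/\Delta_j\rceil$ rounds of the interval.

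Each remaining round earns credit at least $\Delta_j$, so there are at most $P/\Delta_j+1$ of them. The interval contributes at most
$$4\Delta_j\big(2\lceil W/\Delta_j\rceil+P/\Delta_j+1\big)\le8W+4P+12K.$$

Thus $\sum_t(\lambda_t-\bar\gamma_t)_+=\tilde O(J'W)$, and (10) gives the claim. ∎

## E Proof of Thm. 2.3

In all three constructions the state is $x=(y,z)$ with scalar $z$, and $\mu^0=0$ is a fallback. Put
$$\mathcal A(x,u)=l(x,u)+\mathrm E\,V(f(x,u)+n)-V(x)-\gamma.$$
In each case $l\ge V-1$ and $V\ge0$, so telescoping gives
$$\mathrm E\,\mathrm{Reg}_N\ge\sum_{k<N}\mathrm E\,\mathcal A(x_k,u_k)-\gamma-1.$$
The parameter $\theta$ is drawn uniformly. Lists with fewer than $m$ models are padded by repetition.

In the first two cases $y$ is scalar and
$$f(x,u)=(0,F(y,u)),\qquad V=y^2+z^2.$$
Divide $\mathbb R$ into $p$ cells of equal standard normal mass, and let $j(y)$ be the cell of $y$. For $k\ge2$, the variable $y_k$ is independent of $z_k$ and of the earlier history. Conditioning on its cell therefore does not increase total variation distances between models.

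**Case 1.** Let $p=\lfloor\log_2m\rfloor$, $\epsilon^4=p/(16N)$ and $\theta\in\{\pm1\}^p$. Put
$$F=1+\epsilon\theta_{j(y)}u,\qquad l=y^2+z^2+u^2,\qquad\mu^\theta=-\frac{\epsilon\theta_{j(y)}}{1+\epsilon^2}.$$
With $\gamma=2+1/(1+\epsilon^2)$ we have $\mathcal A=(1+\epsilon^2)(u-\mu^\theta)^2$.

Let $\mathcal R$ be the average over $\theta$ of $\sum_{k<N}\mathrm E\,\mathcal A$. If $\mathcal R>N\epsilon^2$, we are done. Otherwise, note that flipping $\theta_j$ creates a Kullback–Leibler divergence of $2\epsilon^2u^2\le4\epsilon^2(\mathcal A+\epsilon^2)$ at each visit to cell $j$. Averaged over $\theta$ and $j$, the total divergence is at most $8N\epsilon^4/p=1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$.

At each time $2\le k<N$, the event $u_k\mu^\theta(x_k)\le0$ therefore has average probability at least $1/4$. On this event $\mathcal A\ge\epsilon^2/2$. Hence $\mathcal R\ge(N-2)\epsilon^2/8$, which is of order $\sqrt{Np}$.

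**Case 2.** Let $p=\lfloor\ln m/\ln N\rfloor$ and $\epsilon^{d_u+4}=p/(8N)$. Each $\theta_j$ ranges over the grid $(\epsilon\mathbb Z\cap[0,1))^{d_u}$, which has $M=\lceil1/\epsilon\rceil^{d_u}\ge2$ points. For large $N$ we have $M\le N$, so $M^p\le m$. Put
$$F=1-\big(\epsilon^2-4|u-\theta_{j(y)}|^2\big)_+,\qquad l=y^2+z^2,\qquad\mu^\theta=\theta_{j(y)}.$$
With $\gamma=2+(1-\epsilon^2)^2$ we have $0\le\mathcal A\le8|u-\mu^\theta|^2$, so (C2) holds. Also $\mathcal A\ge\epsilon^2$ outside the open ball of radius $\epsilon/2$ about $\theta_{j(y)}$. These $M$ balls are disjoint.

Compare with the model in which $F=1$ on cell $j$ and the other cells are unchanged. The divergence from that model to the true one, averaged over $\theta_j$, is at most
$$\frac{\epsilon^4}2\cdot\frac{1+N/p}M\le\frac18.$$
By Pinsker's inequality, at each time $2\le k<N$ the input lies in the correct ball with average probability at most $1/M+1/4\le3/4$. The average of $\sum_{k<N}\mathrm E\,\mathcal A$ is therefore at least $(N-2)\epsilon^2/4$, which has the stated order.

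**Case 3.** Let $y,u\in\mathbb R^{d_u}$ and $\theta\in\{\pm1\}^{d_u}$. Put $a=\sqrt{2\ln(4d_u)}$, $\epsilon^2=m/(4N)$ and $\eta=1-(1-\epsilon)^2\ge\epsilon$. Define
$$f(x,u)=\big(u,\ 1-\epsilon\mathbf 1\{\mathrm{sign}\,y=\theta\}\big),\qquad l=|x|^2+\sum_j(|u_j|-2a)^2,$$
$$\mu^\theta=a\theta,\qquad V=|x|^2+\eta\mathbf 1\{\mathrm{sign}\,y\ne\theta\}.$$
A direct calculation, with $n'$ standard normal in $\mathbb R^{d_u}$, gives
$$l+\mathrm E\,V(f+n)-V=2\sum_j(|u_j|-a)^2+2d_ua^2+d_x+(1-\epsilon)^2+\eta\Pr(\mathrm{sign}(u+n')\ne\theta).$$
Let $\gamma$ be the value at $u=a\theta$, where the probability is at most $1/4$. Then Ass. 1–3 hold with $L$ of order $d_x\ln d_x$, and
$$\mathrm E\,\mathcal A(x_k,u_k)\ge\eta\big(\Pr(\mathrm{sign}\,y_{k+1}\ne\theta)-1/4\big).$$

The divergence from the model with $\epsilon=0$ to the true one, averaged over $\theta$, is at most $\epsilon^2N/(2m)=1/8$. So $\mathrm{sign}\,y_{k+1}=\theta$ has average probability at most $1/m+1/4\le1/2$. The average of $\sum_{k<N}\mathrm E\,\mathcal A$ is at least $(N-1)\epsilon/4$, which is of order $\sqrt{mN}$. ∎
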